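# The Price of Private Rewards in Group Learning over a Broadcast Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ users repeatedly chooses $K$ out of $N$ options and tries to minimize its own regret. The users agree on the ranking of the options but value them differently. Liu and Liu asked how much a user gains from watching such a group, and how much it matters whether rewards are broadcast along with choices. We answer both questions for Gaussian rewards, at leading order in $\log T$. A central planner's total regret can be approached arbitrarily closely if the users are obedient or if rewards are public. If the users are self-interested and rewards are private, the best equilibrium loses a worst-case factor $\Theta(\sqrt M)$. Every equilibrium loses at least $\frac12(1+\sqrt{(M+1)/2})$, even with unlimited communication and a mediator. A simple index policy, which sees only how often each user has chosen each option, is an equilibrium and loses at most $\frac12(1+\sqrt M)$.

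For diverse preferences and $K=1$, we allow any prior restriction on the users' favorite options. A fractional covering polyhedron describes the achievable regret vectors, and each Pareto-optimal vector is attained in an equilibrium that broadcasts only choices. We also determine exactly which restrictions admit a private-reward equilibrium that matches the planner on every instance.

## I. Introduction

We study the group learning problem of Liu and Liu [1]. Each of $M$ users faces a bandit problem over the same $N$ options. Even when two users rank the options alike, a difference that is large for one may be slight for the other. Under *full information* the users broadcast their choices and rewards. Under *partial information* they broadcast only their choices. Each user wants to maximize its own reward.

The paper [1] proposes index policies and states regret upper bounds for both regimes. It does not determine the best possible regret, whether the regimes really differ, or whether a user would want to follow the policies. We show that the second question depends on the third. The table gives the best worst-case ratio between the group's total regret and a central planner's.

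| | Full information | Partial information |
|---|---|---|
| Obedient users | $1$ | $1$ |
| Users in equilibrium | $1$ | between $\frac12\big(1+\sqrt{(M+1)/2}\big)$ and $\frac12\big(1+\sqrt M\big)$ |

The last entry is our main result (Theorems III.6 and III.7). Its two bounds differ by a factor less than $\sqrt2$, for all $M$, $N$ and $K$.

The loss comes from the differences in valuation. One trial of an option with gap $\Delta$ costs $\Delta$ and yields $\Delta^2/2$ units of information. A planner therefore assigns each inferior option to the user with the *largest* gap. If rewards are private, that user can shrink its rewards, add noise, and behave exactly like a user with a small gap. To remove the incentive to do so, an equilibrium must make the nearly indifferent users explore too. The upper bound comes from the following rule: the next unit of responsibility for testing an option goes to whoever has tried it least.

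The single-user theory is due to [2]–[4], and our information bounds use the change of measure of [2], [5]. Asymptotically optimal cooperation among identical users is studied in [6], [7]. Jung, Kannan and Lutz [8] show that copying a UCB learner's choices gives bounded regret, so free riding is a real threat. Shared rankings with different scales appear in [9], for one learner who knows the candidate rankings. Strategic experimentation goes back to Bolton and Harris [10], and ways to sustain collaboration are studied in [11], [14]. Private payoffs are studied in [12], [13]. In [12] the players are identical and privacy can even improve efficiency. To our knowledge, no earlier work bounds the efficiency of the best equilibrium when valuations differ and are private.

Several of our ingredients have classical counterparts. Shrinking rewards and adding noise is a Blackwell garbling [15]. The resulting constraint resembles those in scheduling without payments [16]. Our equilibria make each user pivotal, as in threshold public goods [17], and the least-tried rule is a form of matching contributions [18]. The ratio we study is a price of stability [19].

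Section II sets up the model. Sections III and IV treat uniform and diverse preferences. Section V gives a numerical example, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem formulation and system model

There are $M\ge2$ users and a set $\Omega$ of $N$ options. In each round $t=1,\dots,T$, every user chooses $K$ distinct options, where $1\le K<N$. An *instance* is a matrix $\mu=(\mu^i_j)$ in which each row $\mu^i$ has distinct entries. The $s$-th reward of user $i$ from option $j$ is read from a table of independent $\mathcal N(\mu^i_j,1)$ variables. We use the following notation.

- $r^i_{j,s}$ is the mean of the first $s$ of these rewards.
- $n^i_j(t)$ is the number of times $i$ chose $j$ in rounds $1,\dots,t$, and $n_j(t)=\sum_i n^i_j(t)$.
- $r^i_j(t)$ is the sample mean after round $t$, or $0$ if $i$ has not tried $j$.
- $N^i_K$ is the set of $i$'s *top* $K$ options, and $\mu^i_{(K)}$ is its $K$-th largest mean.
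- The other options are *inferior* and have gaps $\Delta^i_j=\mu^i_{(K)}-\mu^i_j$. Sums that involve gaps range over inferior options.

The weak regret of user $i$ against always choosing $N^i_K$ is

$$
R^i(T;\mu)=\sum_{j\notin N^i_K}\Delta^i_j\,\mathbb E\,n^i_j(T)+\sum_{l\in N^i_K}(\mu^i_l-\mu^i_{(K)})\,\mathbb E[T-n^i_l(T)].
$$

The users know only that $\mu$ belongs to a class $\Theta$. Under *uniform preference*, $\Theta=\Theta_U$ consists of all instances whose rows order the options in the same way. Section IV defines the classes for diverse preferences.

Under full information, all past choices and rewards are public. Under partial information, a user sees all past choices and its own rewards. Our impossibility results hold in the broader setting of *private rewards*. This is partial information together with arbitrary unverifiable messages, sent directly or through a mediator who observes no rewards.

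Strategies may be randomized and may depend on $T$, although the policies we construct do not use $T$. Given a strategy profile, user $i$ is *consistent* if $R^i(T;\mu)=o(T^a)$ for all $a>0$ and all $\mu\in\Theta$.

**Definition.** A profile is an *equilibrium* if all users are consistent and the following holds. Whenever one user $i$ changes its strategy and remains consistent, its new regret is at least $R^i(T;\mu)-o(\log T)$ at every $\mu\in\Theta$.

Thus each user's strategy is asymptotically optimal in the sense of Lai and Robbins, given the strategies of the others. Theorem III.8 gives Bayesian versions of our results in which deviations are unrestricted.

We write $o_P(a_T)$ for a random quantity whose ratio to $a_T$ tends to zero in probability.

**Lemma II.1.** *Fix any profile, under any of these information regimes. Suppose option $j$ is inferior for user $i$ under $\mu$ and top for $i$ under $\mu'$. Suppose also that $i$'s regret at both instances is $o(T^a)$ for every $a>0$. Then, under $\mu$,*

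$$
I(T):=\tfrac12\sum_{k,l}(\mu^k_l-\mu'^k_l)^2\,n^k_l(T)\ \ge\ \log T-o_P(\log T).
$$

*The same implication holds along any sequence of horizons.*

*Proof.* See Appendix A. ∎

The lemma requires small regret of only one user, so it applies to a user who deviates.

## III. Group learning with uniform preference

### A. Uniform preference, full information

We begin with the planner's benchmark.

**Theorem III.1.** *If at least one user is consistent on $\Theta_U$, then for every $\mu\in\Theta_U$ and every inferior $j$,*

$$
\tfrac12\sum_k(\Delta^k_j)^2n^k_j(T)\ge\log T-o_P(\log T).\tag{1}
$$

*Consequently $\sum_iR^i(T;\mu)\ge(R^*(\mu)-o(1))\log T$, where*

$$
R^*(\mu)=\sum_j\frac{2}{\max_k\Delta^k_j}.
$$

*Proof.* For each $k$, raise $\mu^k_j$ by a rational amount in $(\Delta^k_j,(1+\eta)\Delta^k_j)$. For small $\eta$, option $j$ becomes the $K$-th best for every user, so the new instance lies in $\Theta_U$. Apply Lemma II.1 and let $\eta\downarrow0$ to obtain (1). Taking expectations and using $\Delta^k_j\ge(\Delta^k_j)^2/\max_i\Delta^i_j$ gives the second claim. ∎

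The *price* of a profile is

$$
\sup_{\mu\in\Theta}\ \limsup_{T\to\infty}\ \frac{\sum_iR^i(T;\mu)}{R^*(\mu)\log T}.
$$

By (1), the group must collect $\log t$ units of evidence against each inferior option. Our policies record who is responsible for that evidence in public *ledgers* $b^i_j(t)$. Initially $b^i_j(1)=0$. Before each round $t\ge2$, a *splitting rule* divides $\log\frac t{t-1}$ into nonnegative parts and adds them to the $M$ ledgers of option $j$. Hence $\sum_ib^i_j(t)=\log t$.

User $i$ chooses the $K$ options with the largest values of the index

$$
U^i_j(t)=r^i_j(t-1)+\sqrt{\frac{2f^i_j(t)}{n^i_j(t-1)}},\qquad f^i_j(t)=b^i_j(t)+4\log\big(1+\log t+n_j(t-1)\big).\tag{2}
$$

An untried option has index $+\infty$, and ties go to the smaller label. We call a user who uses this index a *follower*.

A follower's own ledger may be too small to protect it from an unlucky start with a top option. However, it is unlikely that all users are unlucky at once. A lucky user makes the option popular, and the term $n_j$ then makes the others try it again.

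**Lemma III.2.** *Fix any splitting rule and any $\mu\in\Theta_U$.*

*(a) Suppose all users follow. Then, almost surely, $\frac12(\Delta^i_j)^2n^i_j(T)=b^i_j(T)+o(\log T)$ for every $i$ and inferior $j$. Moreover,*

$$
R^i(T;\mu)=\sum_j\frac{2\,\mathbb E\,b^i_j(T)}{\Delta^i_j}+o(\log T).
$$

*(b) Suppose all users other than $i$ follow, and $i$ is consistent. Then for every inferior $j$,*

$$
\tfrac12(\Delta^i_j)^2n^i_j(T)\ge b^i_j(T)-o_P(\log T).
$$

*Proof.* See Appendix B. ∎

Part (b) says that a consistent user must supply the evidence recorded on its own ledger. It can gain only by making that ledger smaller.

Equal splitting is therefore an equilibrium, in which each user has exactly $1/M$ of its single-user regret constant $\sum_j2/\Delta^i_j$. This is a sharp form of the $M$-fold gain sought in [1]. The price of equal splitting is infinite, however, because it demands as much evidence from a nearly indifferent user as from anyone else.

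To do better, let $g(t)=2\log(1+\log t)$, let $r^i_{(K)}$ be user $i$'s $K$-th largest sample mean, and put

$$
\hat\Delta^i_j(t)=\big(r^i_{(K)}(t-1)-r^i_j(t-1)\big)_++\frac{\sqrt{g(t)}}{1+n^i_j(t-1)}.\tag{3}
$$

For $p\ge1$, the rule POWER splits each increment in proportion to $\hat\Delta^i_j(t)^p$.

**Theorem III.3.** *Under full information, POWER is an equilibrium, and*

$$
\frac{R^i(T;\mu)}{\log T}\to\sum_j\frac{2(\Delta^i_j)^{p-1}}{\sum_k(\Delta^k_j)^p}.\tag{4}
$$

*Its price is at most $M^{1/p}$, which tends to $1$ as $p\to\infty$.*

*Proof.* See Appendix C. ∎

### B. Uniform preference, partial information

An obedient user reveals its gaps through its choices. Replace (3) by

$$
\hat\Delta^i_j(t)=\sqrt{\frac{1+2f^i_j(t-1)}{1+n^i_j(t-1)}},\tag{5}
$$

which every user can compute from past choices.

**Theorem III.4.** *POWER with the estimate (5) satisfies (4) and has price at most $M^{1/p}$.*

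*Proof.* See Appendix C. ∎

A self-interested user need not reveal its gaps. For $\delta\in(0,1)$, let $\mu[i,\delta]$ be the instance $\mu$ with row $i$ multiplied by $\delta$. In the language of [1], this applies a distortion factor $\delta$ to user $i$.

**Lemma III.5.** *Suppose $\Theta$ is closed under the maps $\mu\mapsto\mu[i,\delta]$. Every equilibrium with private rewards satisfies*

$$
R^i(T;\mu)\le\delta^{-1}R^i(T;\mu[i,\delta])+o(\log T).
$$

*Proof.* Let user $i$ replace each reward $X$ by $\delta X+\sqrt{1-\delta^2}\,\xi$, where $\xi$ is a fresh standard normal variable, and feed the result to its equilibrium strategy. The new rewards have law $\mathcal N(\delta\mu^i_j,1)$. No one else sees $X$, so all choices and messages have the same joint law as in equilibrium play at $\mu[i,\delta]$.

Scaling a row preserves its top set and scales the cost of every choice by the same factor. The regret of the deviation is therefore exactly $\delta^{-1}R^i(T;\mu[i,\delta])$. This holds at every $\mu$, so the deviation is consistent and the equilibrium inequality applies. ∎

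**Theorem III.6.** *For all $M\ge2$ and $1\le K<N$, every equilibrium on $\Theta_U$ with private rewards has price at least*

$$
\frac12\Big(1+\sqrt{\frac{M+1}2}\Big).
$$

*Proof.* See Appendix D. ∎

We now match this bound without messages. The rule LEAST-TRIED gives the whole increment for option $j$ to the user with the smallest count $n^i_j(t-1)$, with ties going to the smaller label. It uses no estimate of anyone else's rewards and has no punishment phase.

**Theorem III.7.** *Under partial information, LEAST-TRIED is an equilibrium, and*

$$
\frac{R^i(T;\mu)}{\log T}\to\sum_j\frac{2\Delta^i_j}{\sum_k(\Delta^k_j)^2}.\tag{6}
$$

*Its price is at most $\frac12(1+\sqrt M)$.*

*Proof.* See Appendix E. ∎

By (6), every user does strictly better than it could alone. When the valuations coincide, the gain is a factor $M$ and the group matches the planner.

Both results have Bayesian counterparts. Let $H(\mu)=\sum_{i,j}(\Delta^i_j)^{-2}$ and $V(\mu)=\max_{i,j,l}|\mu^i_j-\mu^i_l|$.

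**Theorem III.8.**

*(a) Let $\nu$ be a prior with a positive density on $\Theta_U$, such that $V(1+H)\log(2+H)$ is $\nu$-integrable. If the other users follow LEAST-TRIED, then every strategy of user $i$ has Bayes regret at least $1-o(1)$ times that of following.*

*(b) For $N=2$ and $K=1$ there is a finitely supported prior on $\Theta_U$, with independent and privately known valuation scales, such that $\mathbb E R^*(\mu)\le4$ and the following holds. Every sequence of Bayes–Nash equilibria with private rewards, exact or within $o(\log T)$, has total Bayes regret at least*

$$
\Big(\tfrac18\sqrt{M/\log M-1}-o(1)\Big)\log T.
$$

*Proof.* See Appendix F. ∎

## IV. Group learning with diverse preferences

In this section $K=1$. Let $\pi(\mu)\in\Omega^M$ list the users' favorite options. The users know a set $\Pi\subseteq\Omega^M$ with $|\Pi|\ge2$, and the instance class is $\Theta_\Pi=\{\mu:\pi(\mu)\in\Pi\}$. For example, $\Pi$ may consist of all lists with at most $G$ distinct entries. This models $G$ groups whose members and favorites are unknown.

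### A. Diverse preferences, full information

A *cover at* $\pi\in\Pi$ is a matrix $\lambda\in[0,1]^{M\times N}$ with $\lambda^i_{\pi_i}=0$ for all $i$ and

$$
\sum_i\lambda^i_{\pi'_i}\ge1\qquad\text{for every }\pi'\in\Pi\setminus\{\pi\}.\tag{7}
$$

A cover is *minimal* if no entry can be lowered without violating (7). Put $c^i(\lambda,\mu)=\sum_j2\lambda^i_j/\Delta^i_j$.

**Theorem IV.1.** *Suppose all users are consistent on $\Theta_\Pi$. Every limit point of $(R^i(T;\mu)/\log T)_i$ in $[0,\infty]^M$ is coordinatewise at least $(c^i(\lambda,\mu))_i$, for some minimal cover $\lambda$ at $\pi(\mu)$.*

*Proof.* Let $\pi=\pi(\mu)$ and $\pi'\in\Pi\setminus\{\pi\}$. For each $k$ with $\pi'_k\ne\pi_k$, raise $\mu^k_{\pi'_k}$ slightly above $\mu^k_{\pi_k}$. If any one of these users is consistent, Lemma II.1 gives

$$
\tfrac12\sum_{k:\pi'_k\ne\pi_k}(\Delta^k_{\pi'_k})^2n^k_{\pi'_k}(T)\ge\log T-o_P(\log T).\tag{8}
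$$

Pass to a subsequence along which all the numbers $\min\{1,(\Delta^i_j)^2\mathbb En^i_j(T)/(2\log T)\}$ converge. By (8), their limits form a cover. Any minimal cover below it proves the claim. ∎

Accordingly, on $\Theta_\Pi$ we define the price using $R^*(\mu)=\min_\lambda\sum_ic^i(\lambda,\mu)$, where $\lambda$ ranges over the covers at $\pi(\mu)$.

### B. Diverse preferences, partial information

Choose a minimal cover $\lambda(\pi)$ at each $\pi\in\Pi$. Let the *leader* $\hat\pi_i(t)$ be the option that user $i$ chose most often before round $t$, with ties going to the smaller label. Define

$$
w^i_j(t)=\begin{cases}\lambda^i_j(\hat\pi(t))&\text{if }\hat\pi(t)\in\Pi\text{ and }j\ne\hat\pi_i(t),\\1&\text{otherwise,}\end{cases}
\qquad b^i_j(t)=\max_{u\le t}w^i_j(u)\log u.
$$

The policy COVER uses the index (2) with these ledgers, and with the user's own count $n^i_j$ in place of $n_j$.

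**Theorem IV.2.** *Under partial information, COVER is an equilibrium on $\Theta_\Pi$, and $R^i(T;\mu)/\log T\to c^i(\lambda(\pi(\mu)),\mu)$ for every $i$ and $\mu$.*

*Proof.* See Appendix G. ∎

Theorems IV.1 and IV.2 identify the Pareto frontier at every instance. Suppose, for example, that $\Pi$ allows at most $G$ distinct favorites and $\pi$ has exactly $G$. Give a member of a group of size $m$ weight $1$ on the other groups' favorites, and weight $1/m$ on every option that is no one's favorite.

This is a cover, because any alternative list either moves someone to an existing favorite or empties a whole group. It is minimal, because moving one user to another favorite, or a whole group to one new option, gives equality in (7). The user thus saves a factor $m$ on the options that no one favors.

If instead $\Pi=\Omega^M$, the only cover has weight $1$ on every inferior option, and watching others gives no gain at leading order. In particular, the $M$-fold bound stated in [1] for diverse preferences cannot hold for Gaussian rewards and $M>4$ unless the groups are restricted.

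The best cover depends on the private gaps, so we ask when one equilibrium can be optimal on all instances. Call distinct $\pi,\pi'\in\Pi$ *adjacent* if no third $\pi''\in\Pi$ has $\pi''_i\in\{\pi_i,\pi'_i\}$ for all $i$. Let $m(\Pi)$ be the largest Hamming distance between adjacent lists.

**Theorem IV.3.** *Every equilibrium on $\Theta_\Pi$ with private rewards has price at least $\frac12\big(1+\sqrt{(m(\Pi)+1)/2}\big)$. Such an equilibrium with price $1$ exists if and only if $m(\Pi)=1$.*

*Proof.* See Appendix H. ∎

## V. Numerical results

The following values are computed from the formulas above and are not simulations. Take $M=100$, $N=2$ and $K=1$. One user has gap $1$ and the other 99 have gap $a$. Each entry is the limit of total regret divided by $\log T$.

| | $a=1$ | $a=1/11$ | $a=1/100$ |
|---|---|---|---|
| Learning alone | 200 | 2180 | 19802 |
| Equal splitting | 2 | 21.8 | 198.02 |
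| LEAST-TRIED | 2 | 11 | 3.94 |
| Planner | 2 | 2 | 2 |

The middle column is the worst case for LEAST-TRIED, with ratio $5.5$. By Theorem III.6, no equilibrium with private rewards has a worst-case ratio below $4.05$.

## VI. Conclusion

When users share a ranking, broadcasting rewards adds nothing at leading order for an obedient group. For a self-interested group it is worth a factor $\Theta(\sqrt M)$, because it prevents the best-placed explorers from posing as indifferent.

Our results are asymptotic in $T$ and assume Gaussian rewards. Three questions remain open: the exact constant in front of $\sqrt M$, an upper bound on the price of the best equilibrium for general $\Pi$, and the diverse case with $K>1$.

## Appendix A. Proof of Lemma II.1

Let $A=\{n^i_j(T)\le T/2\}$. Under $\mu$, each round in which $i$ chooses $j$ costs at least a positive constant. Under $\mu'$, so does each round in which $i$ omits $j$. Hence $P_\mu(A^c)\to0$, and $P_{\mu'}(A)=o(T^{a-1})$ for every $a>0$.

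Let $L$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the entire history, and fix $\epsilon\in(0,1)$. Then

$$
P_\mu\big(A,\ L\le(1-\epsilon/2)\log T\big)\le T^{1-\epsilon/2}P_{\mu'}(A)\to0.
$$

The difference $L-I(T)$ is the sum of $(\mu^k_l-\mu'^k_l)(X-\mu^k_l)$ over all observed rewards $X$, where $k$ and $l$ are the user and option of $X$. Therefore $\mathbb E_\mu\exp\{\gamma(L-I(T))-\gamma^2I(T)\}=1$ for every $\gamma$. Markov's inequality with $\gamma=\epsilon/4$ gives

$$
P_\mu\big(L-I(T)>\tfrac\epsilon2\log T,\ I(T)\le\log T\big)\le T^{-\epsilon^2/16}.
$$

The event $\{I(T)\le(1-\epsilon)\log T\}$ is contained in the union of $A^c$ and the two displayed events. ∎

## Appendix B. Proof of Lemma III.2

The two auxiliary lemmas below also apply to COVER. They assume only that each ledger is nondecreasing and satisfies $0\le b^i_j(t)\le\log t$. Write $\tilde n^i_j$ for the count inside $f^i_j$, which is either $n_j$ or $n^i_j$. Then $f^i_j$ is nondecreasing, and

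$$
2g(t)\le f^i_j(t)\le F(t):=5\log((M+1)t).
$$

We measure bad luck by

$$
Z^i_j=\sup_{s\ge1}\Big(\tfrac s2(\mu^i_j-r^i_{j,s})_+^2-2\log(1+s)\Big)_+.
$$

These variables are independent, and $P(Z^i_j>z)\le\sum_{s\ge1}e^{-z}(1+s)^{-2}\le e^{-z}$ for $z\ge0$.

Say that $i$ is *optimistic about $j$ from $t$* if $U^i_j(u)\ge\mu^i_j$ for all $u\ge t$. Since $\tilde n^i_j\ge n^i_j$, a sufficient condition is

$$
b^i_j(t)+2\log\big(1+\log t+\tilde n^i_j(t-1)\big)\ge Z^i_j.\tag{9}
$$

Indeed, the left side is nondecreasing, so (9) gives $f^i_j(u)\ge Z^i_j+2\log(1+n^i_j(u-1))$ for all $u\ge t$.

**Lemma B.1.** *Let $k$ be a follower and let $\epsilon\in(0,1)$. There is an almost surely finite integer $\tau_\epsilon$, depending only on $\mu$ and $k$'s reward table, with the following property. Whatever the other users do, for all $t\ge\tau_\epsilon$ and all inferior $j$,*

$$
(1-\epsilon)f^k_j(\lceil t/2\rceil)\le\tfrac12(\Delta^k_j)^2n^k_j(t)\le(1+\epsilon)f^k_j(t).
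$$

*Proof.* We drop the superscript $k$. All thresholds below are independent of the other users' behavior. Since $g(t)\to\infty$, condition (9) makes $k$ optimistic about every option from some time $t_0$. Fix a small $\eta>0$, and choose $s_0\ge1$ so that $|r_{l,s}-\mu_l|\le\eta$ for all $l$ and all $s\ge s_0$.

If $j$ is chosen in a round $u\ge t_0$, some top option is omitted, so $U_j(u)\ge\mu_{(K)}$. Then either $n_j(u-1)<s_0$ or $n_j(u-1)\le2f_j(u)/(\Delta_j-\eta)^2$. Thus

$$
n_j(t)\le t_0+s_0+1+2f_j(t)/(\Delta_j-\eta)^2.
$$

Since $f_j\ge2g\to\infty$, this proves the upper bound when $\eta$ is small enough.

Since $f_j\le F$, the user makes $O(\log t)$ inferior choices up to time $t$. For large $t$ there is therefore a round $u\in[t/2,t]$ in which it chooses exactly its top set. By then its $K$-th best option has $u-O(\log t)$ samples, so that option's index is at most $\mu_{(K)}+2\eta$. Hence $U_j(u)\le\mu_{(K)}+2\eta$.

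Now $\inf_sr_{j,s}>-\infty$ and $f_j(u)\ge2g(u)\to\infty$, so this inequality forces $n_j(u-1)\ge s_0$ for large $t$. It follows that $n_j(t)\ge2f_j(u)/(\Delta_j+3\eta)^2$, which proves the lower bound. ∎

Below, $C$ denotes constants depending only on $M$ and $N$. Put

$$
Y=\sum_i\sum_{j\notin N^i_K}\Big(1+\#\{s\ge1:r^i_{j,s}>\mu^i_j+\Delta^i_j/2\}\Big),\qquad B(t)=Y+8HF(t).
$$

The bound $\sum_{s\ge1}e^{-s\Delta^2/8}\le8/\Delta^2$ gives $\mathbb EY\le MN+8H$.

**Lemma B.2.** *Suppose all users follow. There is a random integer $\tau\ge\max_{i,j}e^{Z^i_j/2}$ with $\mathbb E\tau\le C(1+H)\log(2+H)$ such that the following hold for all $t\ge\tau$.*

*(i) If a nonempty set $S$ of user–option pairs has $\sum_{(i,j)\in S}b^i_j(t)\ge\log t$, then for some $(i,j)\in S$, user $i$ is optimistic about $j$ from $t$.*

*(ii) If $i$ is optimistic about a top option $l$ from $t$, then $n^i_l(u-1)\ge u/2$ for all $u\ge4t$.*

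*(iii) If $i$ is optimistic about all its top options from $t$, then it makes at most $Kt+B(T)$ inferior choices up to any time $T$.*

*Proof.* Let $\sigma$ be the first $t$ such that $\sum_{S}Z^i_j\le\log t+|S|g(t)$ for every nonempty $S$. These inequalities remain true after $\sigma$. If $|S|=q$, the sum is stochastically dominated by a sum of $q$ independent unit exponentials. With $x=\log t+qg(t)$, the inequality for $S$ therefore fails with probability at most

$$
e^{-x}\sum_{a=0}^{q-1}\frac{x^a}{a!}\le\frac{C(1+\log t)^{q-1}}{t(1+\log t)^{2q}}\le\frac C{t(1+\log t)^2}.
$$

Summing over $S$ and $t$ gives $\mathbb E\sigma\le C$. For $t\ge\sigma$, the hypothesis of (i) forces $b^i_j(t)+g(t)\ge Z^i_j$ for some pair in $S$. That pair satisfies (9).

Let $\tau$ be the first integer $t\ge\max\{\sigma,\max_{i,j}e^{Z^i_j/2}\}$ such that $B(u)\le u/4$ for all $u\ge t$. The last condition holds once $t\ge8Y+C(1+H)\log(2+H)$. Since $\mathbb Ee^{Z^i_j/2}\le2$, the bound on $\mathbb E\tau$ follows.

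Suppose $i$ chooses an inferior option $j$ that has $s$ previous samples and index at least $\mu^i_{(K)}$, in a round no later than $u$. Then $s=0$, or $r^i_{j,s}>\mu^i_j+\Delta^i_j/2$, or $s\le8F(u)/(\Delta^i_j)^2$. So $i$ makes at most $B(u)$ such choices up to time $u$.

In (ii), every omission of $l$ from round $t$ on requires such a choice. Hence $n^i_l(u-1)\ge u-t-B(u)\ge u/2$. In (iii), every inferior choice from round $t$ on is such a choice. ∎

**Proof of (a).** Let $l$ be a top option. Since $\sum_ib^i_l(\tau)=\log\tau$, part (i) shows that some user is optimistic about $l$ from $\tau$. By (ii), $n_l(4\tau-1)\ge2\tau\ge e^{Z^i_l/2}$ for every $i$. By (9), every user is then optimistic about $l$ from $4\tau$. Part (iii) now gives a random variable $W$ such that

$$
\sum_{j\notin N^i_K}n^i_j(T)\le W\log T\quad\text{for all }i\text{ and }T\ge2,\qquad\mathbb EW\le C(1+H)\log(2+H).\tag{10}
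$$

For inferior $j$ we thus have $n_j(t)=O(\log t)$ almost surely. Also, a ledger grows by at most $\log3$ between times $\lceil(t-1)/2\rceil$ and $t$. Hence $f^i_j(t)-f^i_j(\lceil(t-1)/2\rceil)=O(1)$, while $f^i_j(t)\to\infty$. Lemma B.1 yields, almost surely,

$$
n^i_j(t-1)\sim n^i_j(t)\sim\frac{2f^i_j(t)}{(\Delta^i_j)^2},\qquad f^i_j(t)=b^i_j(t)+O(\log\log t).\tag{11}
$$

This proves the first claim of (a).

By (11), the index of every inferior option tends to $\mu^i_{(K)}$. So does the index of the $K$-th best option. The $K-1$ better options are therefore eventually chosen in every round, and $T-n^i_l(T)$ is almost surely bounded for each of them. It is also at most $W\log T$. Dominated convergence in the definition of $R^i$ gives the regret formula.

**Proof of (b).** By consistency and Markov's inequality, $\log(1+n^i_j(T))=o_P(\log T)$. The followers' counts of $j$ are $O(\log T)$ by Lemma B.1. Hence $f^k_j(T)=b^k_j(T)+o_P(\log T)$, and Lemma B.1 gives

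$$
\tfrac12(\Delta^k_j)^2n^k_j(T)\le b^k_j(T)+o_P(\log T)\qquad(k\ne i).
$$

Subtract these inequalities from (1) and use $\sum_kb^k_j(T)=\log T$. ∎

## Appendix C. Proofs of Theorems III.3 and III.4

Fix an inferior option $j$, and put $\lambda^i_j=(\Delta^i_j)^p/\sum_k(\Delta^k_j)^p$.

*Regret.* By Lemma B.1, all of a follower's counts tend to infinity, and $n^k_j(t)$ is eventually at least a constant multiple of $g(t)$. Hence its estimate (3) tends to $\Delta^k_j$, uniformly over the behavior of the others. If all users follow, (11) shows that the estimate (5) has the same limit. In both cases $b^i_j(T)/\log T\to\lambda^i_j$ almost surely. This ratio is at most $1$, so Lemma III.2(a) gives (4).

*Price.* Write $\Delta_j=(\Delta^k_j)_k$. Hölder's inequality gives

$$
\frac{\sum_i(\Delta^i_j)^{p-1}}{\|\Delta_j\|_p^p}\le\frac{M^{1/p}}{\|\Delta_j\|_p}\le\frac{M^{1/p}}{\max_k\Delta^k_j}.
$$

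*Equilibrium under full information.* Let $i$ deviate and remain consistent, and fix small $\epsilon,\eta>0$. With probability tending to one, $i$ makes at most $T^\epsilon/2$ inferior choices. Each of its top options then has at least $T^\epsilon/2-1$ samples before any round $t\ge T^\epsilon$. Thus, with probability tending to one, for all $t\in[T^\epsilon,T]$,

$$
r^i_{(K)}(t-1)\ge\mu^i_{(K)}-\eta,\qquad r^i_j(t-1)-\frac{\sqrt{g(t)}}{1+n^i_j(t-1)}\le\mu^i_j+\eta.
$$

The second inequality holds whatever the count is. For counts above a threshold determined by the reward table, it follows from the strong law. For the finitely many smaller counts, it follows from $g(t)\to\infty$.

Therefore $\hat\Delta^i_j(t)\ge\Delta^i_j-2\eta$ throughout this interval, while the followers' estimates converge to their gaps. As $\epsilon$ and $\eta$ are arbitrary, $b^i_j(T)\ge\lambda^i_j\log T-o_P(\log T)$. Lemma III.2(b) now gives $\mathbb En^i_j(T)\ge(2\lambda^i_j/(\Delta^i_j)^2-o(1))\log T$. So the deviation does not improve on (4). ∎

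## Appendix D. Proof of Theorem III.6

We state the counting step in a form that also applies to diverse preferences. Fix a set $D$ of $m\ge2$ users, an instance $v\in\Theta$, and numbers $\rho\ge1$ and $c>0$. Put $\delta=1/(2\rho)$. For $S\subseteq D$, let $\mu_S$ be the instance with rows $d_iv^i$, where $d_i=\delta$ for $i\in D\setminus S$ and $d_i=1$ otherwise.

**Lemma D.1.** *Let $\Theta$ be as in Lemma III.5. Suppose an equilibrium with private rewards satisfies, whenever $|S|\in\{1,2\}$,*

$$
\sum_{i\in D}d_iR^i(T;\mu_S)\ge(c-o(1))\log T,\qquad\sum_{i\in D}R^i(T;\mu_S)\le(\rho c+o(1))\log T.\tag{12}
$$

*Then $\rho\ge\frac12\big(1+\sqrt{(m+1)/2}\big)$.*

*Proof.* Pass to a subsequence along which $R^i(T;\mu_S)/(c\log T)$ converges to a limit $y_i(S)$, for all $i\in D$ and all these $S$. Let $h(S)=\sum_{i\in S}y_i(S)$ and $u(S)=\sum_{i\in D\setminus S}y_i(S)$. By (12), $h+\delta u\ge1$ and $h+u\le\rho$. Therefore

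$$
u(S)\le\frac{\rho-1}{1-\delta},\qquad h(S)\ge\frac{1-\delta\rho}{1-\delta}.
$$

For distinct $i,k\in D$ we have $\mu_{\{i,k\}}[i,\delta]=\mu_{\{k\}}$. Lemma III.5 gives $y_i(\{i,k\})\le y_i(\{k\})/\delta$. Summing over ordered pairs,

$$
\frac{m(m-1)}2\cdot\frac{1-\delta\rho}{1-\delta}\le\sum_{|S|=2}h(S)\le\frac1\delta\sum_{k\in D}u(\{k\})\le\frac m\delta\cdot\frac{\rho-1}{1-\delta}.
$$

With $\delta=1/(2\rho)$ this reads $8\rho(\rho-1)\ge m-1$, which is the claim. ∎

Now let an equilibrium on $\Theta_U$ have finite price $\rho$. By Theorem III.1, $\rho\ge1$. Let $D$ be the set of all users, and let $v$ have identical rows, with gaps $\Delta_j$. Put $c=\sum_j2/\Delta_j$.

For nonempty $S$ we have $R^*(\mu_S)=c$, which gives the second inequality in (12). The first follows from (1), because

$$
\sum_id_iR^i(T;\mu_S)\ge\sum_j\frac1{\Delta_j}\sum_i(d_i\Delta_j)^2\,\mathbb En^i_j(T)\ge(c-o(1))\log T.
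$$

Lemma D.1 completes the proof. ∎

## Appendix E. Proof of Theorem III.7

Fix an inferior option $j$ and put $x_j=2/\sum_k(\Delta^k_j)^2$. Suppose all users other than $i$ follow, and $i$ is consistent.

Take $k\ne i$, and let $t\le T$ be the last round in which $b^k_j$ increased. If there is no such round, or if $t\le\tau_\epsilon$, then $b^k_j(T)\le\log\tau_\epsilon$. Otherwise the splitting rule gives $n^k_j(t-1)\le n^i_j(t-1)\le n^i_j(T)$. By Lemma B.1,

$$
\tfrac12(\Delta^k_j)^2n^i_j(T)\ge(1-\epsilon)f^k_j(\lceil(t-1)/2\rceil)\ge(1-\epsilon)\big(b^k_j(T)-\log3\big).
$$

In every case,

$$
\tfrac12(\Delta^k_j)^2\,n^i_j(T)\ge(1-\epsilon)\,b^k_j(T)-o_P(\log T).
$$

Lemma III.2(b) gives the same inequality for $k=i$. Summing over all $k$ and letting $\epsilon\downarrow0$, we obtain

$$
n^i_j(T)\ge x_j\log T-o_P(\log T).\tag{13}
$$

Hence every consistent strategy of $i$ has regret at least $(\sum_j\Delta^i_jx_j-o(1))\log T$.

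Now suppose all users follow. By Lemma III.2(a) they are consistent, so (13) holds for every $i$. The same lemma gives

$$
\frac1{\log T}\sum_i\tfrac12(\Delta^i_j)^2n^i_j(T)\to1=\sum_i\tfrac12(\Delta^i_j)^2x_j.
$$

Together these force $n^i_j(T)/\log T\to x_j$ in probability. Hence $b^i_j(T)/\log T\to\frac12(\Delta^i_j)^2x_j$ in probability and, being bounded, in mean. Lemma III.2(a) gives (6). This matches the lower bound on deviations, so the profile is an equilibrium.

For option $j$, the ratio of total regret to the planner's is $\|\Delta_j\|_1\|\Delta_j\|_\infty/\|\Delta_j\|_2^2$, where $\Delta_j=(\Delta^k_j)_k$. Scale the largest entry to $1$, and let $a$ be the mean of the others. By the Cauchy–Schwarz inequality, the ratio is at most

$$
\frac{1+(M-1)a}{1+(M-1)a^2}.
$$

This expression is largest at $a=1/(1+\sqrt M)$, where it equals $\frac12(1+\sqrt M)$. ∎

## Appendix F. Proof of Theorem III.8

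**(a)** Let $c(\mu)$ be the limit in (6). By (10), a follower has $R^i(T;\mu)/\log T\le CV(1+H)\log(2+H)$. By dominated convergence, its Bayes regret is $(\bar c+o(1))\log T$, where $\bar c=\int c\,d\nu\in(0,\infty)$.

Suppose a deviation has Bayes regret at most $(\bar c-\eta)\log T$ along a sequence of horizons, for some $\eta>0$. Thin the sequence so that $\sum1/\log T<\infty$. By Markov's inequality and the Borel–Cantelli lemma, at $\nu$-almost every $\mu$ the deviation's regret is eventually at most $\log^2T$ along this sequence.

Since $\nu$ has a positive density, the exceptional set is Lebesgue-null. So for almost every $\mu$, the bound holds at $\mu$ and at every translate of $\mu$ by a rational matrix that lies in $\Theta_U$.

The proof of (13) uses small regret only at $\mu$ and at the rational translates in the proof of Theorem III.1. Thus the deviation satisfies $\liminf R^i(T;\mu)/\log T\ge c(\mu)$ along the sequence, for almost every $\mu$. Fatou's lemma gives a contradiction.

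**(b)** Put $q=(\log M)/M$ and $\delta=\sqrt{q/(1-q)}<1$. Draw a uniform sign $s\in\{-1,1\}$. Independently for each $i$, let $d_i=1$ with probability $q$ and $d_i=\delta$ otherwise. User $i$ is told $d_i$, and its row is $\mu^i=(0,sd_i)$. Then

$$
\mathbb ER^*(\mu)\le2+2(1-q)^M/\delta\le2+2/(M\delta)\le4.
$$

Let $R^i_+$ and $R^i_-$ be user $i$'s expected equilibrium regret given $d_i=1$ and given $d_i=\delta$, respectively. Put $h=q\sum_iR^i_+$ and $u=(1-q)\sum_iR^i_-$, so that the total Bayes regret is $h+u$.

A user with $d_i=1$ can play the strategy of type $\delta$ on rewards transformed as in Lemma III.5. Since $d_i$ is independent of $s$ and of the other scales, this deviation has expected regret $R^i_-/\delta$. Therefore

$$
h\le\frac{q\,u}{(1-q)\delta}+o(\log T)=\delta u+o(\log T).
$$

It suffices to consider a sequence of horizons along which $h+u=O(\log T)$. Every user then has regret $O(\log T)$ at each of the finitely many instances in the support. Fix the scales, and apply Lemma II.1 to the instances with $s=-1$ and $s=1$. At $s=-1$ it gives

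$$
\sum_id_iR^i=\sum_id_i^2\,\mathbb En^i_2(T)\ge(\tfrac12-o(1))\log T.
$$

Averaging over the prior yields $h+\delta u\ge(\frac14-o(1))\log T$. Hence $u\ge(\frac1{8\delta}-o(1))\log T$, and $1/\delta=\sqrt{M/\log M-1}$. ∎

## Appendix G. Proof of Theorem IV.2

Write $\pi=\pi(\mu)$ and $\lambda=\lambda(\pi)$. Call user $i$ *correct at $t$* if $\hat\pi_i(t)=\pi_i$.

*Regret.* Suppose all users follow, and take $t\ge\tau$, with $\tau$ as in Lemma B.2. A user who is correct at $t$ has $b^i_{\pi_i}(t)=\log t$. By part (i) of that lemma, it is optimistic about its favorite from $t$.

Suppose $\hat\pi(t)\ne\pi$. Then

$$
\sum_{i:\hat\pi_i(t)\ne\pi_i}b^i_{\pi_i}(t)\ge\log t.
$$

If $\hat\pi(t)\notin\Pi$, this holds because all weights equal $1$. Otherwise it is (7) for the cover at $\hat\pi(t)$, with $\pi$ as the alternative. By part (i), some incorrect user is also optimistic about its favorite from $t$.

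By part (ii), all these optimistic users are correct at every time $u\ge4t$. So the number of correct users increases strictly from $t$ to $4t$, until all are correct. From time $4^M\tau$ on, every user is therefore correct and optimistic about its favorite. Part (iii) gives (10).

It follows that $b^i_j(t)=\lambda^i_j\log t+O(1)$ almost surely for inferior $j$. Lemma B.1 gives $n^i_j(T)/\log T\to2\lambda^i_j/(\Delta^i_j)^2$, and dominated convergence gives the stated regret.

*Equilibrium.* Let $i$ deviate and remain consistent, and fix $\epsilon\in(0,1)$. With probability tending to one, $i$ makes fewer than $T^\epsilon/4$ inferior choices, and is then correct throughout $[T^\epsilon,T]$. By Lemma B.1, the followers are also correct throughout this interval with probability tending to one. On these events, $b^k_l(T)\le(\lambda^k_l+\epsilon)\log T$ for every inferior $l$. Since $\epsilon$ is arbitrary, Lemma B.1 gives

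$$
\tfrac12(\Delta^k_l)^2n^k_l(T)\le\lambda^k_l\log T+o_P(\log T)\qquad(k\ne i).\tag{14}
$$

If $\lambda^i_j>0$, minimality provides a list $\pi'$ with $\pi'_i=j$ for which (7) is an equality. Inequality (8) holds for this $\pi'$ because $i$ is consistent. Subtracting (14) gives $\frac12(\Delta^i_j)^2n^i_j(T)\ge\lambda^i_j\log T-o_P(\log T)$. Hence the deviation has regret at least $(c^i(\lambda,\mu)-o(1))\log T$. ∎

## Appendix H. Proof of Theorem IV.3

Let $m=m(\Pi)$. By Theorem IV.1, every equilibrium has price at least $1$.

Suppose $m=1$, and fix $\pi\in\Pi$. For $j\ne\pi_i$, put $\lambda^i_j=1$ if changing only the $i$-th entry of $\pi$ to $j$ gives a list in $\Pi$. Put all other entries equal to $0$. Every cover at $\pi$ is at least $\lambda$.

Given $\pi'\in\Pi\setminus\{\pi\}$, consider the lists $\pi''\in\Pi\setminus\{\pi\}$ with $\pi''_i\in\{\pi_i,\pi'_i\}$ for all $i$. One that is closest to $\pi$ is adjacent to $\pi$, so it differs from $\pi$ in a single entry. Thus $\lambda$ satisfies (7) and is the only minimal cover. By Theorem IV.2, COVER has price $1$.

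Now suppose $m\ge2$, and let an equilibrium have finite price $\rho_0$. Fix $\rho>\rho_0$ and put $\delta=1/(2\rho)$. Take adjacent lists $\pi,\pi'$ that differ on a set $D$ of size $m$. Define $v^i_{\pi_i}=0$ for all $i$ and $v^i_{\pi'_i}=-1$ for $i\in D$. Give all remaining entries distinct values below $-L$, where $L>1$.

Let $S\subseteq D$ be nonempty and pick $k\in S$. Put weight $1$ on $(k,\pi'_k)$ and on each of the remaining entries just defined, and weight $0$ elsewhere. By adjacency, every list in $\Pi$ other than $\pi$ and $\pi'$ uses one of those remaining entries. These weights therefore form a cover, and

$$
R^*(\mu_S)\le2+\frac{2MN}{\delta L}.
$$

For large $L$ we have $\rho_0R^*(\mu_S)\le2\rho$, which gives the second inequality in (12) with $c=2$. The first follows from (8), because

$$
\sum_{i\in D}d_iR^i(T;\mu_S)\ge\sum_{i\in D}d_i^2\,\mathbb En^i_{\pi'_i}(T)\ge(2-o(1))\log T.
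$$

Lemma D.1 gives $\rho\ge\frac12\big(1+\sqrt{(m+1)/2}\big)$. Letting $\rho\downarrow\rho_0$ proves the bound, which exceeds $1$ for $m\ge2$. ∎
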